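# Sharp Thresholds for the Viscosity Parameter in the Hybrid Steepest Descent Method for Split Variational Inclusion and Constrained Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid steepest descent method of Deepho and Kumam evaluates a Lipschitz mapping $\varsigma V$ before a gradient-projection step and a strongly positive operator $\mu D$ after it. We determine how large $\varsigma$ may be. Under standard conditions on the parameter sequences, the implicit method converges strongly if $\mu D-\varsigma V$ is strongly monotone. The explicit method converges strongly if $\mu D+\varsigma V+2bI$ is also strongly monotone, where $b$ measures how slowly the step size approaches $2/L$. The resulting thresholds are sharp for every pair $(V,D)$, provided that the ratio defining $b$ converges and that a limit independent of the starting point is required for all data, starting indices, and constant shifts of $V$. When $V$ is affine or a gradient, we also find the sharp threshold for the Marino–Xu iteration with an arbitrary nonexpansive mapping. The threshold values themselves are not treated.

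## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ be nonempty, closed, and convex, and let $f:H_1\to\mathbb R$ be convex with an $L$-Lipschitz gradient, $L>0$. We denote by $U$ the solution set of the constrained convex minimization problem

$$\text{minimize }\{f(x):x\in C\}.\tag{1}$$

The gradient-projection mapping $P_C(I-\gamma\nabla f)$ is averaged for $0<\gamma<2/L$; see Xu [1]. For $\gamma=2/L$ it is in general only nonexpansive.

Let $A:H_1\to H_2$ be bounded and linear, and let $B_i$ be maximal monotone on $H_i$, with resolvent $J_\lambda^{B_i}$, $\lambda>0$. We denote by $\Gamma$ the solution set of the split variational inclusion problem

$$0\in B_1(x),\qquad 0\in B_2(Ax).\tag{2}$$

Byrne et al. [2] solved (2) by iterating

$$Q=J_\lambda^{B_1}\bigl(I+\xi A^*(J_\lambda^{B_2}-I)A\bigr).\tag{3}$$

A particular fixed point of a nonexpansive mapping $T$ can be selected by Moudafi's viscosity method [3] or by Yamada's hybrid steepest descent method [4]. Marino and Xu [5] and Tian [6] combined the two ideas in the iteration

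$$x_{n+1}=\alpha_n\varsigma Vx_n+(I-\mu\alpha_nD)Tx_n.\tag{4}$$

Here and below, $\mu,\varsigma>0$, the mapping $V:H_1\to H_1$ is $l$-Lipschitz, and $D$ is bounded, linear, and self-adjoint with $\langle Dx,x\rangle\ge\bar\varsigma\|x\|^2$, $\bar\varsigma>0$. Their proofs require

$$\varsigma l<\mu\bar\varsigma\tag{5}$$

or a stronger inequality, so that each step with small $\alpha_n$ is a contraction.

In 2011, Ceng et al. [7] applied a scheme of this type to (1), writing

$$P_C(I-\gamma_n\nabla f)=\beta_nI+(1-\beta_n)S_n,\qquad \beta_n=\frac{2-\gamma_nL}{4},\tag{6}$$

with $\gamma_n\to2/L$. In 2014, Deepho and Kumam [8] treated (1) and (2) together by the implicit method

$$u_n=Qx_n,\qquad x_n=\alpha_n\varsigma Vu_n+(I-\mu\alpha_nD)S_nu_n\tag{7}$$

and the explicit method

$$u_n=Qx_n,\qquad x_{n+1}=\alpha_n\varsigma Vu_n+(I-\mu\alpha_nD)S_nu_n.\tag{8}$$

They assumed $\varsigma l<\mu(\bar\varsigma-\mu\|D\|^2/2)$ for both. The intended limit is the point $x^*\in\Omega:=U\cap\Gamma$ satisfying

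$$\langle(\varsigma V-\mu D)x^*,p-x^*\rangle\le0,\qquad\forall p\in\Omega.\tag{9}$$

Problem (9) is well posed whenever $\mu D-\varsigma V$ is strongly monotone, which is much weaker than (5). This condition suffices when $V$ and $D$ are evaluated at the same point [4]. For implicit paths with $\mu D=I$, Morales [9] used the corresponding assumption that $\varsigma V$ is strongly pseudocontractive. For explicit viscosity iterations, Suzuki [10] allowed Meir–Keeler contractions, and recent work on sharp parameter conditions such as [11] still assumes a contraction.

In (4), (7), and (8), however, $V$ and $D$ are evaluated at different points. We ask: *for a given pair $(V,D)$, how large may $\varsigma$ be?* We know of no earlier answer. Define the following numbers in $(0,\infty]$:

$$\begin{aligned}\varsigma_1&=\sup\{\varsigma\ge0:\ \mu D-\varsigma V\text{ is monotone}\},\\ \varsigma_2(b)&=\sup\{\varsigma\ge0:\ \mu D+\varsigma V+2bI\text{ is monotone}\},\qquad 0\le b<\infty,\end{aligned}\tag{10}$$

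and $\varsigma_2(\infty)=\infty$. If $V$ is affine with linear part $V_0$, let $\varsigma_3$ be the supremum of the $\varsigma\ge0$ such that

$$\varsigma\sqrt{(\langle V_0e,e\rangle+\langle V_0e',e'\rangle)^2+(\langle V_0e,e'\rangle-\langle V_0e',e\rangle)^2}\le\mu(\langle De,e\rangle+\langle De',e'\rangle)\tag{11}$$

for all orthonormal pairs $e,e'$. Each of these numbers is at least $\mu\bar\varsigma/l$.

We call a number the *threshold* of a method if two things hold. For every smaller $\varsigma$, the method always converges strongly to the unique solution of its variational inequality. For every larger $\varsigma$, there are data, a constant shift of $V$, and a starting index for which the generated sequences have no common limit. Under conditions (C1) and (C2) of Section 2, we obtain the following.

| Method | Lipschitz mapping $V$ | Threshold |
|---|---|---|
| Implicit method (7) | arbitrary | $\varsigma_1$ |
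| Explicit method (8), with $\beta_n/\alpha_n\to b\in[0,\infty]$ | arbitrary | $\min\{\varsigma_1,\varsigma_2(b)\}$ |
| (4), for all nonexpansive $T$ with a fixed point | a gradient | $\min\{\varsigma_1,\varsigma_2(0)\}$ |
| (4), for all nonexpansive $T$ with a fixed point | affine | $\min\{\varsigma_1,\varsigma_2(0),\varsigma_3\}$ |

The numbers $\varsigma_1,\varsigma_2,\varsigma_3$ come from fixed points, orbits of period two, and rotations, respectively. Rotations do not restrict (8), even though $B_1$ and $B_2$ are arbitrary, because the only factor that ceases to be averaged is a gradient.

In these ranges a single step need not be a contraction, so we average along orbits. The correction term in Lemma 4 is a version of the perturbed Lyapunov function of stochastic approximation [12]. The Fourier argument in Theorem 10 is in the spirit of integral quadratic constraints [13].

## 2. Preliminaries

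We call the data of (1)–(3) *admissible* if $\xi>0$, $\xi\|A\|^2<2$, and $\Omega\ne\emptyset$. We use the conditions

**(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;

**(C2)** $\beta_n\in[0,1/2)$, $\beta_n\to0$, and $\sum|\beta_{n+1}-\beta_n|<\infty$.

These are the conditions of [8, Theorem 11], except that we allow $\beta_n=0$ and add $\sum\alpha_n=\infty$, which is used but not stated there. We define $f$ and $V$ on all of $H_1$ because $u_n$ need not lie in $C$.

The fixed point set of $T$ is $F(T)$. The letter $K$ denotes positive constants that do not depend on $n$ or on the points considered. A nonnegative sequence is *negligible* if it is the sum of an $o(\alpha_n)$ sequence and an absolutely summable sequence. The symbol $\varepsilon_n$ always denotes a negligible sequence, which may change from line to line.

**Lemma 1** (see [14, 15]).

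(i) *If (C1) holds, $c>0$, $a_n\ge0$, and $a_{n+1}\le(1-c\alpha_n)a_n+\varepsilon_n$ for large $n$, then $a_n\to0$.*

(ii) *If $T$ is nonexpansive and $x_n-Tx_n\to0$, then every weak sequential cluster point of $\{x_n\}$ lies in $F(T)$.*

(iii) *The variational inequality of a Lipschitz, strongly monotone mapping over a nonempty closed convex set has exactly one solution. In particular, such a mapping on $H_1$ has exactly one zero.*

**Lemma 2** (see [15, Theorem 18.15] and [16, Lemma 2.1]).

(i) *For all $x,y\in H_1$,*

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.$$

(ii) *If $h$ is differentiable on a Hilbert space and $|(h'(x)-h'(y))(x-y)|\le k\|x-y\|^2$ for all $x,y$, then $h'$ is $k$-Lipschitz.*

For $\beta\in[0,1/2)$ let $S^\beta$ be the mapping defined by (6), so that $S_n=S^{\beta_n}$. Put $W=S^0Q$. The next lemma collects known properties. Inequality (13) comes from the composition estimate of Ogura and Yamada [17].

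**Lemma 3.** *For admissible data, $F(Q)=\Gamma$, $F(S^\beta)=U$, and $F(W)=\Omega$. Moreover, for some $\kappa\in(0,1]$,*

$$\|Qx-Qy\|^2\le\|x-y\|^2-\kappa\|(x-Qx)-(y-Qy)\|^2,\tag{12}$$

$$\|S^\beta x-S^\beta y\|^2\le\|x-y\|^2-\beta(1-2\beta)\|(x-S^\beta x)-(y-S^\beta y)\|^2,\tag{13}$$

$$\|S^\beta x-S^{\beta'}x\|\le K|\beta-\beta'|(1+\|x\|).\tag{14}$$

*Proof.* Let $Z=(I-J_\lambda^{B_2})A$. Firm nonexpansiveness of $I-J_\lambda^{B_2}$ gives

$$\|x-y-\xi A^*(Zx-Zy)\|^2\le\|x-y\|^2-\xi(2-\xi\|A\|^2)\|Zx-Zy\|^2.$$

Together with firm nonexpansiveness of $J_\lambda^{B_1}$, this yields (12). If $Qx=x$, taking $y\in\Gamma$ shows that $Zx=0$, and then $x\in\Gamma$. The reverse inclusion is clear, as is $F(S^\beta)=U$.

Let $d=x-y$, and let $d_1,d_2,d_3$ be the corresponding increments of $I-\gamma\nabla f$, $P_C(I-\gamma\nabla f)$, and $S^\beta$, where $\gamma L=2-4\beta$. By Lemma 2(i), $\nabla f$ is $(1/L)$-inverse strongly monotone. Since $P_C$ is firmly nonexpansive,

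$$\|d\|^2-\|d_2\|^2\ge\frac{2\beta}{1-2\beta}\|d-d_1\|^2+\|d_1-d_2\|^2\ge2\beta\|d-d_2\|^2.$$

Substituting $d_2=\beta d+(1-\beta)d_3$ gives (13). Inequality (14) follows from (6), because $P_C$ is nonexpansive and $\nabla f$ has linear growth.

Finally, let $Wx=x$ and $p\in\Omega$. Then $\|x-p\|\le\|Qx-p\|$, so $Qx=x$ by (12). Hence $S^0x=x$ and $x\in\Omega$. The inclusion $\Omega\subset F(W)$ is clear. ∎

Let $\mathcal G$ be the vector space of functions $g:H_1\to\mathbb R$ for which

$$|g(x)-g(y)|\le K(1+\|x\|+\|y\|)\|x-y\|$$

with some $K$. It contains the inner product of any two Lipschitz mappings. Given a nonexpansive $T:H_1\to H_1$, we write

$$\phi\preceq\psi\quad\text{if}\quad\phi\le\psi+g-g\circ T\ \text{ for some }g\in\mathcal G,$$

and $\phi\sim\psi$ if the relation holds in both directions. The relation $\preceq$ is transitive and respects sums and positive multiples. Also, $g\sim g\circ T^k$ for $g\in\mathcal G$ and $k\ge0$.

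**Lemma 4.** *Assume (C1). Let $\sigma_n=1+\|x_n\|$ and suppose that $\|x_{n+1}-Tx_n\|=o(\sigma_n)$. Let $c>0$, $a_n\ge0$, and $\psi\preceq M$ for a constant $M\ge0$. Suppose that, for large $n$,*

$$a_{n+1}\le(1-c\alpha_n)a_n+\alpha_n\psi(x_n)+\varepsilon_n\sigma_n^2.$$

(i) *If $a_n\ge\|x_n\|^2$ for all $n$, then $\{x_n\}$ is bounded.*

(ii) *If $\{x_n\}$ is bounded, then $\limsup a_n\le M/c$.*

*Proof.* Choose $g\in\mathcal G$ with $\psi\le M+g-g\circ T$, and put $\tilde a_n=a_n+\alpha_ng(x_n)$. Since $\sigma_{n+1}\le K\sigma_n$, each of

$$c\alpha_n^2g(x_n),\qquad(\alpha_{n+1}-\alpha_n)g(x_{n+1}),\qquad\alpha_n\bigl(g(x_{n+1})-g(Tx_n)\bigr)$$

is at most $\varepsilon_n\sigma_n^2$ in absolute value. Therefore

$$\tilde a_{n+1}\le(1-c\alpha_n)\tilde a_n+\alpha_nM+\varepsilon_n\sigma_n^2.\tag{15}$$

In case (i), $h_n:=1+\tilde a_n\ge\sigma_n^2/4$ for large $n$. Hence, eventually,

$$h_{n+1}\le(1-c\alpha_n/2+s_n)h_n+\alpha_n(M+c)$$

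with $s_n\ge0$ summable. For $M'=2(M+c)/c$ this gives $\max\{h_{n+1},M'\}\le(1+s_n)\max\{h_n,M'\}$, so $\{h_n\}$ is bounded.

In case (ii), apply Lemma 1(i) to $\max\{\tilde a_n-M/c,0\}$ and note that $\tilde a_n-a_n\to0$. ∎

The next lemma says that $W$ can sustain no motion other than period two. It is the only place where we use that $\nabla f$ is a gradient, rather than just inverse strongly monotone.

**Lemma 5.** *For admissible data, put*

$$\rho(x)=\|x-Qx\|+\|Wx-QWx\|+\|x-W^2x\|.$$

*Then $\rho^2\preceq0$ with respect to $T=W$.*

*Proof.* Translate so that $0\in\Omega$. Put $G=I-(2/L)\nabla f$, $Rx=Gx-G0$, and $\delta(x,y)=\|x-y\|^2-\|Rx-Ry\|^2$. Lemma 2(i), applied to $(x,y)$ and to $(y,x)$, says that

$$\Bigl|f(y)-f(x)-\tfrac12\langle\nabla f(x)+\nabla f(y),y-x\rangle\Bigr|\le\frac L8\,\delta(x,y).$$

For the pairs $(0,u)$, $(u,u')$, $(u',0)$, the expressions inside the bars add up to $\frac L4(\langle Ru,u'\rangle-\langle Ru',u\rangle)$. Consequently,

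$$\begin{aligned}\|u-Ru'\|^2-\|u'-Ru\|^2&=\delta(0,u)-\delta(0,u')+2\bigl(\langle Ru,u'\rangle-\langle Ru',u\rangle\bigr)\\&\le2\delta(0,u)+\delta(u,u').\end{aligned}\tag{16}$$

Now take $x'=Wx$, $x''=Wx'$, $u=Qx$, and $u'=Qx'$. We have $P_CGu=x'$ and $P_CG0=0$. Thus (12) and firm nonexpansiveness of $P_C$ give

$$\kappa\|x-u\|^2+\delta(0,u)+\|Ru-x'\|^2\le\|x\|^2-\|x'\|^2.$$

The same inequality holds for $(x',u',x'')$. Since $Q$ and $P_C$ are nonexpansive, we also have

$$\delta(u,u')\le\|x-x'\|^2-\|x'-x''\|^2.$$

The right-hand sides of these three inequalities are nonnegative. Their sum is $\Lambda=E(x)-E(Wx)$, where

$$E(x)=\|x\|^2+\|Wx\|^2+\|x-Wx\|^2,\qquad E\in\mathcal G.$$

So each of $\|x-u\|$, $\|x'-u'\|$, $\|Ru-x'\|$, and $\|Ru'-x''\|$ is at most $K\sqrt\Lambda$. The same bound follows for $\|u'-Ru\|$, and then for $\|u-Ru'\|$ by (16). The triangle inequality gives $\rho(x)^2\le K\Lambda$. ∎

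## 3. Main Results

If $\varsigma<\varsigma_1$, then $\mu D-\varsigma V$ is a proper convex combination of $\mu D$ and a monotone mapping. It is therefore strongly monotone, and (9) has a unique solution $x^*$. Likewise, $\mu D+\varsigma V+2bI$ is strongly monotone if $b<\infty$ and $\varsigma<\varsigma_2(b)$.

In all proofs we write $V$ and $D$ for $\varsigma V$ and $\mu D$. In the convergence proofs we also move the origin to $x^*$, replacing $V$ by $V(\cdot+x^*)-Dx^*$. This preserves the form of the iterations and all monotonicity properties. With $v=V0$, inequality (9) becomes

$$0\in\Omega,\qquad\langle v,p\rangle\le0,\quad\forall p\in\Omega.\tag{17}$$

### 3.1. The Implicit Iteration Method

**Theorem 6.** *Let the data be admissible, let $\alpha_n\in(0,1)$ and $\beta_n\in[0,1/2)$ tend to $0$, and let $0<\varsigma<\varsigma_1$. Then (7) has a unique solution $x_n$ for all large $n$, and $x_n\to x^*$ strongly.*

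*Proof.* Let $D-V$ be $\eta$-strongly monotone. Equation (7) reads $\Phi_nx_n=0$, where

$$\Phi_n=I-S_nQ+\alpha_n(DS_nQ-VQ).$$

*Step 1. The mapping $\Phi_n$ is strongly monotone for large $n$.* Let $d=x-y$, $d_1=Qx-Qy$, $d_2=S_nQx-S_nQy$, and $r=\|d-d_1\|+\|d-d_2\|$. By (12) and $\|d_2\|\le\|d_1\|$,

$$\langle d-d_2,d\rangle=\tfrac12\bigl(\|d-d_2\|^2+\|d\|^2-\|d_2\|^2\bigr)\ge\frac\kappa4r^2.$$

Replacing $d_2$ and $d$ by $d_1$ in the next inner product gives

$$\langle Dd_2-(VQx-VQy),d\rangle\ge\eta\|d_1\|^2-K\|d\|r\ge\eta\|d\|^2-K\|d\|r.$$

By Young's inequality, for large $n$,

$$\langle\Phi_nx-\Phi_ny,d\rangle\ge(\eta\alpha_n-K\alpha_n^2)\|d\|^2\ge\frac{\eta\alpha_n}2\|d\|^2.\tag{18}$$

Lemma 1(iii) gives existence and uniqueness of $x_n$.

*Step 2. The solutions converge.* Since $\Phi_n0=-\alpha_nv$, (18) yields $\frac\eta2\|x_n\|^2\le\langle v,x_n\rangle$. Thus $\{x_n\}$ is bounded, and $x_n-Wx_n\to0$ by (7) and (14). Lemma 1(ii) and (17) give $\limsup\langle v,x_n\rangle\le0$. Hence $x_n\to0$. ∎

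### 3.2. The Explicit Iteration Method

**Theorem 7.** *Let the data be admissible, assume (C1) and (C2), and put $b=\liminf\beta_n/\alpha_n\in[0,\infty]$. If*

$$0<\varsigma<\min\{\varsigma_1,\varsigma_2(b)\},$$

*then every sequence generated by (8) converges strongly to $x^*$.*

*Proof.* There are $\eta>0$ and a finite $b'\ge0$ such that $D-V$ and $D+V+2b'I$ are $\eta$-strongly monotone and

$$\beta_n(1-2\beta_n)\ge b'\alpha_n\quad\text{for large }n.\tag{19}$$

Indeed, take $b'=0$ if $b=0$, take $b'$ slightly below $b$ if $0<b<\infty$, and take $b'$ large if $b=\infty$.

Below, $n$ is large. Put $w_n=S_nu_n$, $d_n=x_{n+1}-x_n$, and $\sigma_n=1+\|x_n\|$. We have $\|w_n\|\le\|u_n\|\le\|x_n\|$ and $x_{n+1}=w_n+\alpha_n(Vu_n-Dw_n)$. With (14), this gives

$$\|x_{n+1}-w_n\|\le K\alpha_n\sigma_n,\qquad\|x_{n+1}-Wx_n\|=o(\sigma_n),\qquad\sigma_{n+1}\le K\sigma_n.\tag{20}$$

*Step 1. The differences satisfy*

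$$\|d_{n+1}\|^2\le(1-\eta\alpha_n)\|d_n\|^2+K\alpha_n\rho(x_n)^2+\varepsilon_n\sigma_n^2.\tag{21}$$

Write $u=u_n$, $u'=u_{n+1}$, $w=S_nu$, $w'=S_nu'$, and $e=u'-u$. Put

$$z=w'-w+\alpha_n(Vu'-Vu-Dw'+Dw).$$

By (14),

$$\|d_{n+1}-z\|\le K(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|)\sigma_n,$$

so $\|d_{n+1}\|^2\le\|z\|^2+\varepsilon_n\sigma_n^2$. By (13) and (19),

$$\|z\|^2\le\|e\|^2-\alpha_n\Theta+K\alpha_n^2\sigma_n^2,$$

where

$$\Theta=b'\|e-(w'-w)\|^2-2\langle Vu'-Vu-Dw'+Dw,\;w'-w\rangle.$$

If $(w,w')$ is replaced by $(u',u)$, then $\Theta$ becomes

$$4b'\|e\|^2+2\langle(D+V)u'-(D+V)u,e\rangle\ge2\eta\|e\|^2.$$

Each factor in $\Theta$ has norm at most $K\|e\|$ before and after this replacement. Each changes by at most $Kr$, where $r=\|w-u'\|+\|w'-u\|$. Hence

$$\Theta\ge2\eta\|e\|^2-K\|e\|r\ge\eta\|e\|^2-Kr^2.$$

By (14) and (20), the points $w,u',w'$ are within $o(\sigma_n)$ of $Wx_n,QWx_n,W^2x_n$, respectively. Thus $r\le\rho(x_n)+o(\sigma_n)$. Since $\|e\|\le\|d_n\|$, we obtain (21).

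*Step 2. For some constant $K_1>0$,*

$$\|x_{n+1}\|^2\le(1-\eta\alpha_n)\|x_n\|^2+2\alpha_n\langle v,w_n\rangle+K_1\alpha_n\bigl(\|d_n\|^2+\rho(x_n)^2\bigr)+\varepsilon_n\sigma_n^2.\tag{22}$$

Expanding the square gives

$$\|x_{n+1}\|^2\le\|x_n\|^2+2\alpha_n\langle Vu_n-Dw_n,w_n\rangle+K\alpha_n^2\sigma_n^2.$$

Replace $u_n$ and $w_n$ by $x_n$ and use the strong monotonicity of $D-V$. This yields

$$\langle Vu_n-Dw_n-v,w_n\rangle\le-\eta\|x_n\|^2+K\|x_n\|\bigl(\|x_n-u_n\|+\|x_n-w_n\|\bigr).$$

The last bracket is at most $\rho(x_n)+\|d_n\|+K\alpha_n\sigma_n$. Young's inequality gives (22).

*Step 3. The sequence $\{x_n\}$ is bounded.* Let $a_n=\|x_n\|^2+(2K_1/\eta)\|d_n\|^2$. Combining (21), (22), and $2\langle v,w_n\rangle\le\frac\eta2\|x_n\|^2+\frac2\eta\|v\|^2$, we get

$$a_{n+1}\le\Bigl(1-\frac\eta2\alpha_n\Bigr)a_n+\alpha_n\Bigl(\frac2\eta\|v\|^2+K\rho(x_n)^2\Bigr)+\varepsilon_n\sigma_n^2.$$

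By Lemma 5 and (20), Lemma 4(i) applies with $T=W$.

*Step 4. We have $\limsup\langle v,w_n\rangle\le0$.* Lemma 4(ii), applied to (21) with $M=0$, gives $d_n\to0$. By (20), $x_n-Wx_n\to0$ and $x_n-w_n\to0$. The claim follows from Lemma 1(ii) and (17).

*Step 5. We have $x_n\to0$.* By Step 4, the term $\alpha_n(2\langle v,w_n\rangle+K_1\|d_n\|^2)$ in (22) is bounded above by a negligible sequence. Apply Lemma 4(ii) to (22) with $M=0$. ∎

**Corollary 8.** *Let the data be admissible, and assume (C1), (C2), and $\beta_n/\alpha_n\to\infty$. Then (8) converges strongly to $x^*$ for every $0<\varsigma<\varsigma_1$.*

### 3.3. Sharpness of the Two Ranges

**Theorem 9.** *Assume (C1) and (C2).*

(i) *Let $\varsigma>\varsigma_1$. After a suitable constant vector is added to $V$, there are admissible data for which each of (7) and (8) has two solution sequences with different limits.*

(ii) *Let $\beta_n/\alpha_n\to b<\infty$ and $\varsigma>\varsigma_2(b)$. With $V$ unchanged, there are admissible data for which $\Omega$ is a single point and the following holds. For every sufficiently large starting index $n_0$, some $x_{n_0}$ generates by (8) a sequence with $\inf_n\|x_{n+1}-x_n\|>0$.*

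*Proof.* In both parts take $A=0$, $B_2=0$, and $C=H_1$. Let $B_1$ be the normal cone operator of a segment $[y_0,y_1]$, so that $Q$ is the projection onto that segment.

(i) Put $G=D-V$ and choose $y_0,y_1$ with $\langle Gy_0-Gy_1,y_0-y_1\rangle<0$. Shift $V$ so that $Gy_0=0$. Then $Q(y_i-\alpha Gy_i)=y_i$ for $\alpha\ge0$ and $i=0,1$. Take $f=0$, so that $S_n=I$. The points $y_i-\alpha_nGy_i$ solve (7), and they are also the iterates of (8) started at $y_i$. They converge to $y_i$.

(ii) Choose $y_0,y_1$ at which $D+V+2bI$ violates monotonicity, and put $y_{n+2}=y_n$. The numbers

$$p_n=b+\frac{\langle Vy_n-Dy_{n+1},y_n-y_{n+1}\rangle}{\|y_0-y_1\|^2}$$

have period two and satisfy $p_0+p_1<0$. Exchanging $y_0$ and $y_1$ if necessary, assume that $\tau:=(p_0-p_1)/2\ge0$. Then $p_n<(-1)^n\tau$.

Let $m=(y_0+y_1)/2$ and $f(x)=\frac L2\|x-m\|^2$. Then $\Omega=\{m\}$ and

$$S_nx=m-\frac{1-3\beta_n}{1-\beta_n}(x-m).$$

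Write $u_n=y_n+t_n(y_{n+1}-y_n)$. By (8), $t_{n+1}$ is the projection onto $[0,1]$ of $t_n+\alpha_nq_n$, where

$$q_n=\frac{\beta_n(1-2t_n)}{\alpha_n(1-\beta_n)}+\frac{\langle Vu_n-DS_nu_n,y_n-y_{n+1}\rangle}{\|y_0-y_1\|^2}.$$

We have $|q_n-p_n|\le Kt_n+o(1)$, uniformly in $t_n\in[0,1]$. So there is $\delta\in(0,1/4)$ such that $q_n\le(-1)^n\tau$ whenever $n$ is large and $t_n\le\delta$. For large even $n$, as long as $t_n$ and $t_{n+1}$ are at most $\delta$, it follows that

$$t_{n+1}\le t_n+\tau\alpha_n,\qquad t_{n+2}\le\max\{t_{n+1}-\tau\alpha_{n+1},0\}\le t_n+\tau|\alpha_{n+1}-\alpha_n|,$$

the first inequality requiring only $t_n\le\delta$.

Start from $x_{n_0}=y_{n_0}$ with $n_0$ large. Then $t_{n_0}=0$, and also $t_{n_0+1}=0$ if $n_0$ is odd. Induction gives, for all $n\ge n_0$,

$$t_n\le\tau\Bigl(\sup_{k\ge n_0}\alpha_k+\sum_{k\ge n_0}|\alpha_{k+1}-\alpha_k|\Bigr)\le\delta.$$

Therefore $\|x_{n+1}-x_n\|\ge\|u_{n+1}-u_n\|\ge\frac12\|y_0-y_1\|$. ∎

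### 3.4. An Arbitrary Nonexpansive Mapping

We now turn to (4), where $T$ may rotate.

**Theorem 10.** *Assume (C1) and one of the following.*

(a) *$V$ is a Lipschitz gradient, and $\varsigma_*=\min\{\varsigma_1,\varsigma_2(0)\}$.*

(b) *$V$ is continuous and affine, and $\varsigma_*=\min\{\varsigma_1,\varsigma_2(0),\varsigma_3\}$.*

*If $0<\varsigma<\varsigma_*$ and $T:H_1\to H_1$ is nonexpansive with $F(T)\ne\emptyset$, then every sequence generated by (4) converges strongly to the solution of (9) with $\Omega=F(T)$.*

*If $\varsigma>\varsigma_*$, there is such a $T$ for which (4) fails at every sufficiently large starting index. In case (a), after a constant vector is added to $V$, two generated sequences stay a positive distance apart. In case (b), some generated sequence is unbounded.*

*Proof.* In Steps 1–3 let $\varsigma<\varsigma_*$, and normalize as in (17). Put

$$\phi(x)=\langle Vx-v-DTx,Tx\rangle.$$

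We first prove that

$$\phi\preceq-c\|\cdot\|^2\quad\text{for some }c>0.\tag{23}$$

*Step 1. Inequality (23) holds in case (a).* Let $\|x\|_D^2=\langle Dx,x\rangle$. There is $k<1$ with $|\langle Vx-Vy,x-y\rangle|\le k\|x-y\|_D^2$. Lemma 2(ii), applied in the Hilbert norm $\|\cdot\|_D$, gives $\langle Vx-v,y\rangle\le k\|x\|_D\|y\|_D$. Hence

$$\phi(x)\le\frac k2\bigl(\|x\|_D^2+\|Tx\|_D^2\bigr)-\|Tx\|_D^2\sim-(1-k)\|x\|_D^2.$$

*Step 2. Inequality (23) holds in case (b).* There is $\eta>0$ such that $|\langle V_0e,e\rangle|\le\langle De,e\rangle-\eta$ for all unit vectors $e$, and such that (11) holds with $2\eta$ subtracted on the right.

Complexify $H_1$. Let $\langle\cdot,\cdot\rangle$ be the Hermitian extension of the inner product, linear in the first variable, and let $[\cdot,\cdot]$ be the bilinear extension. We claim that, for every complex vector $a$ and every $z=e^{i\theta}$,

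$$\langle Da,a\rangle-\operatorname{Re}\bigl(z\langle V_0a,a\rangle\bigr)\ge\eta\|a\|^2-\tfrac12\|V_0\|\,\bigl|(1-z^2)[a,a]\bigr|.\tag{24}$$

Multiplying $a$ by a unimodular number changes neither side, so assume $[a,a]\ge0$. For real $a$ the claim is immediate. Otherwise $a=se+ite'$ with $e,e'$ orthonormal and $s\ge t>0$. Put

$$X=\langle(D-\cos\theta\,V_0)e,e\rangle,\qquad X'=\langle(D-\cos\theta\,V_0)e',e'\rangle,$$

$$Z=\sin\theta\,\bigl(\langle V_0e,e'\rangle-\langle V_0e',e\rangle\bigr).$$

Then $X\ge\eta$, $X+X'-Z\ge2\eta$, and $|Z|\le\|V_0\|\,|1-z^2|$. The left side of (24) equals

$$s^2X+t^2X'-stZ=(s^2-t^2)X+t^2(X+X'-Z)-t(s-t)Z.$$

Since $t(s-t)\le\frac12(s^2-t^2)=\frac12[a,a]$, the claim follows.

Fix $N\ge2$ and put $y_k=T^kx$, so that $\|y_k\|\le\|x\|$. Define

$$a=\sum_{k=0}^{N-1}z^ky_k,\qquad a'=\sum_{k=1}^{N}z^ky_k,$$

and let $\mathcal M$ denote the mean over $|z|=1$. We have $\|a'-a\|\le2\|x\|$. By Parseval's identity, $\mathcal M\|a\|$ and $\mathcal M\|a'\|$ are at most $\sqrt N\|x\|$. Therefore

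$$\mathcal M\bigl|[a',a']-[a,a]\bigr|\le4\sqrt N\|x\|^2.$$

On the other hand,

$$\bigl|[a',a']-z^2[a,a]\bigr|\le\sum_{j,k=0}^{N-1}\bigl|\langle y_{j+1},y_{k+1}\rangle-\langle y_j,y_k\rangle\bigr|\le g(x)-g(Tx),$$

where

$$g(x)=\frac12\sum_{j,k=0}^{N-1}\bigl(\|y_j\|^2+\|y_k\|^2+\|y_j-y_k\|^2\bigr),\qquad g\in\mathcal G.$$

The last inequality follows by polarization, because none of the squared norms increases when $x$ is replaced by $Tx$. Thus, as functions of $x$,

$$\mathcal M\bigl|(1-z^2)[a,a]\bigr|\preceq4\sqrt N\|x\|^2.$$

Take the mean of (24) and use $\langle V_0y_{N-1},y_N\rangle\le\|V_0\|\|x\|^2$. This gives

$$\sum_{k=0}^{N-1}\bigl(\langle V_0y_k,y_{k+1}\rangle-\langle Dy_k,y_k\rangle+\eta\|y_k\|^2\bigr)\preceq(2\sqrt N+1)\|V_0\|\|x\|^2.$$

Each summand is equivalent under $\sim$ to $\phi(x)+\eta\|x\|^2$. For large $N$ we obtain (23) with $c=\eta/2$.

*Step 3. The iteration converges.* We have $\|x_{n+1}-Tx_n\|\le K\alpha_n\sigma_n$ and

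$$\|x_{n+1}\|^2\le(1-c\alpha_n)\|x_n\|^2+\alpha_n\psi(x_n)+K\alpha_n^2\sigma_n^2,$$

where $\psi(x)=c\|x\|^2+2\phi(x)+2\langle v,Tx\rangle$. Let $m_Nx=\frac1N\sum_{k<N}T^kx$. By (23), for every $N\ge1$,

$$\psi\preceq M_N:=\sup_x\bigl(2\langle v,m_Nx\rangle-c\|x\|^2\bigr).$$

Here $0\le M_N<\infty$, and the supremum can be restricted to $\|x\|\le2\|v\|/c$. Lemma 4 gives $\limsup\|x_n\|^2\le M_N/c$. It remains to show that $M_N\to0$.

We use the classical estimate behind Baillon's ergodic theorem [18]. For $m=m_Nx$, averaging the inequalities

$$\|T^{k+1}x-Tm\|^2\le\|T^kx-Tm\|^2+2\langle T^kx-Tm,Tm-m\rangle+\|Tm-m\|^2$$

over $k<N$ gives $\|m-Tm\|^2\le\|x-Tm\|^2/N\le4\|x\|^2/N$. Hence, for any bounded sequence $\{z_N\}$, the weak sequential cluster points of $\{m_Nz_N\}$ lie in $F(T)$. By (17), $M_N\to0$.

*Step 4. The threshold is sharp in case (a).* Let $\varsigma>\varsigma_*$. There are points $y_0,y_1$ and a permutation $\pi$ of $\{0,1\}$ such that

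$$\sum_{i=0}^1\langle Vy_{\pi(i)}-Dy_i,\;y_i-y_{1-i}\rangle>0.$$

Take the identity if $D-V$ is not monotone, and otherwise take the transposition, since then $D+V$ is not monotone. Adding a multiple of $y_0-y_1$ to $V$ makes both summands positive.

Let $P$ be the projection onto $[y_0,y_1]$. Put $T=P$ if $\pi$ is the identity, and $Tx=y_0+y_1-Px$ otherwise. Define

$$Y_i=\{x:\ \|x-y_i\|\le\delta,\ \langle x-y_i,y_i-y_{1-i}\rangle\ge0\}.$$

On $Y_{\pi(i)}$, step (4) is $x\mapsto y_i+\alpha_n(Vx-Dy_i)$. For small $\delta>0$ and large $n$ it maps $Y_{\pi(i)}$ into $Y_i$. So the sequences started at $y_0$ and $y_1$ stay at least $\|y_0-y_1\|$ apart.

*Step 5. The threshold is sharp in case (b).* For a subspace $Y$ and an orthogonal map $O$ of $Y$, put $q(y)=\langle V_0y-DOy,Oy\rangle$.

If $\varsigma>\min\{\varsigma_1,\varsigma_2(0)\}$, there are a line $Y$ and $O=\pm I$ such that $q$ is a positive constant $\bar q$ on the unit vectors of $Y$.

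If $\varsigma>\varsigma_3$, there are a plane $Y$ and a rotation $O$ through an angle $\theta$ such that $q$ has positive trace. By continuity we may assume $e^{2i\theta}\ne1$. Identifying $Y$ with $\mathbb C$, we have $q(y)=\bar q+\operatorname{Re}(\zeta y^2)$ for $|y|=1$, with $\bar q>0$ and $\zeta\in\mathbb C$.

In both cases,

$$q(y)=\bar q+g(y)-g(Oy),\qquad y\in Y,\ \|y\|=1,$$

with $g=0$ for the line and $g(y)=\operatorname{Re}\bigl(\zeta y^2/(1-e^{2i\theta})\bigr)$ for the plane.

Take $T=OP_Y$. Let $z_n$ be the difference of two sequences generated by (4), with $z_{n_0}\in Y\setminus\{0\}$, and put $y_n=P_Yz_n$. Then

$$z_{n+1}=Oy_n+\alpha_n(V_0z_n-DOy_n).$$

If $n_0$ is large, induction gives $0<\|z_n\|\le2\|y_n\|$ and $\|z_{n+1}-Oy_n\|\le K\alpha_n\|y_n\|$. Hence $\|z_n-y_n\|=o(\|y_n\|)$, and the unit vectors $e_n=y_n/\|y_n\|$ satisfy $e_{n+1}-Oe_n\to0$. Consequently,

$$\log\frac{\|y_{n+1}\|}{\|y_n\|}=\alpha_n\bigl(\bar q+g(e_n)-g(e_{n+1})+o(1)\bigr).$$

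By summation by parts and (C1), the partial sums of $\alpha_n(g(e_n)-g(e_{n+1}))$ are bounded. Since $\sum\alpha_n=\infty$, we get $\|y_n\|\to\infty$. One of the two sequences is therefore unbounded. ∎

**Example 11.** Let $H_1=\mathbb R^2$, $D=I$, $\mu=1$, and $\beta_n/\alpha_n\to b<\infty$. Each mapping below has $l=1$, so (5) allows only $\varsigma<1$, and [8] allows only $\varsigma<1/2$. The actual thresholds are as follows.

| $V(s,t)$ | Implicit (7) | Explicit (8) | (4), arbitrary $T$ |
|---|---|---|---|
| $(-s,-t)$ | $\infty$ | $1+2b$ | $1$ |
| $(-t,s)$ | $\infty$ | $\infty$ | $1$ |
| $(t,0)$ | $2$ | $2$ | $2$ |

The first row separates the implicit method from the explicit one. The second separates (8) from (4). The third shows that the viscosity iteration can converge for every nonexpansive $T$ with a fixed point when $\varsigma V$ has Lipschitz constant arbitrarily close to $2$.

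We have not determined the threshold of (4) when $V$ is neither affine nor a gradient. The last example shows that it cannot be found by applying Theorem 10(b) to the derivatives of $V$.

**Example 12.** Let $H_1=\mathbb C$, regarded as a real plane, with $D=I$ and $\mu=\varsigma=1$. Put $\omega=e^{2\pi i/3}$ and

$$Vx=\omega\Bigl(\frac45x+\frac{\bar x^2}{4|x|}\Bigr),\qquad V0=0.$$

At $x\ne0$ the derivative of $V$ is $h\mapsto ph+q\bar h$, where $|p-\frac45\omega|=\frac18$ and $|q|=\frac38$. For this linear map $V_0$ and unit $e$,

$$|\langle V_0e,e\rangle|\le|\operatorname{Re}p|+|q|\le\frac9{10},\qquad \varsigma_3=\frac1{|p|}\ge\frac{40}{37}.$$

Thus all derivatives satisfy the criterion of Theorem 10(b) with a uniform margin. Also, $V$ is Lipschitz with $\varsigma_1,\varsigma_2(0)\ge10/9$, so (8) converges under (C1) and (C2) by Theorem 7. However, (4) with $Tx=\omega x$ and $x_0=1$ gives

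$$x_n=\omega^n\prod_{k<n}\Bigl(1+\frac{\alpha_k}{20}\Bigr),$$

which is unbounded.
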